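# Correct Convergence of Min-Sum Loopy Belief Propagation in Planar Blocks and for Multi-Run Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies when Min-Sum Loopy Belief Propagation (LBP) computes the exact local solutions in the interpolation of an Ising block from its boundary. The main result concerns planar blocks with degrees at least four, girth at least $2r+2$ and an $r$-run boundary. On such a block, LBP is exact after $2D$ iterations from every initialization, where $D$ is the diameter. The girth condition is sharp for every $r$. On a region of the square lattice without holes and with a one-run boundary, $D+1$ iterations suffice. For square lattice regions with arbitrary boundaries, we give a necessary and sufficient condition for correct convergence from every initialization.

## 1 Introduction

This paper determines conditions under which Loopy Belief Propagation (LBP) correctly interpolates a block $B$ of a ferromagnetic Ising model from a configuration on its boundary. The problem comes from the compression of binary images [2]. A MAP interpolation minimizes the number of *odd bonds*, the edges whose endpoints disagree. Min-Sum LBP tries to find the *local solution* at each site, which is the difference between the smallest numbers of odd bonds attainable with that site white and with that site black.

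On a tree, Belief Propagation finds the local solutions for every boundary [3]. Wang, Reyes and Neuhoff [1, Theorem 6] proved that LBP finds them in $2N$ iterations when $B$ is an $N\times N$ grid, the couplings are uniform, the initial messages are zero, and the boundary consists of one black run and one white run. To our knowledge this is still the strongest result for the problem. We improve it in three ways.

1. Theorem 5 treats planar blocks of any shape with degrees at least four, a class of nonuniform couplings, and arbitrary initial messages. It allows $r$ runs of each color when the girth is at least $2r+2$. The grid has girth four, which corresponds to $r=1$, and for it we obtain the optimal bound $2N-1$.
2. Theorem 6 treats all boundaries. On every block whose sites have degree four, including the $N\times N$ grid, it characterizes the boundaries for which LBP converges to the local solutions from every initialization.
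3. Corollary 7 proves correct convergence on arbitrary regions of $\mathbb Z^d$ with monotone boundaries.

General results for graphs with cycles mainly concern the decoded configuration rather than the values of the local solutions [4, 5]. For binary submodular energies, Tarlow et al. [6] showed that an optimal fixed point exists and that a special schedule with damping reaches it. Perugini and Ricci-Tersenghi [7] bracketed the messages between two extremal trajectories, and noted that these yield a ground state when their limits agree. We use their bracketing, and the sign statement in Theorem 6(b) is closely related to their observation. Koehler [8] used monotonicity to analyze sum-product when all external fields have the same sign.

Several other ingredients have earlier sources. Forward and backward convergence come from [1], and our pure sectors generalize the rectangles used there. Fixing a site that its neighbors outvote is dead-end elimination [9]. The curvature formula and the study of geodesics through their turns come from small cancellation theory [10, 11]. The growth process in Theorem 6 is bootstrap percolation [12].

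Section 2 formulates the problem and Section 3 states the results. Section 4 develops the geometric and convergence lemmas. Sections 5 and 6 contain the proofs of the theorems, and Section 7 gives examples showing sharpness.

## 2 Background and Problem Formulation

### 2.1 Blocks, configurations, and runs

Let $G=(V,E)$ be a finite simple graph with $V=B\sqcup\partial B$, in which every edge meets $B$. The *block* $B$ induces a connected subgraph of diameter $D$. We assume that each boundary site has degree one, since splitting a boundary site into one copy per edge changes nothing below. We write $\partial i$ for the set of neighbors of $i$.

A configuration assigns a color $x_i\in\{-1,+1\}$ to each site. The boundary configuration $\mathbf x_{\partial B}$ is given. Each edge $e$ has a coupling $J_e>0$, and $W_v$ is the sum of the couplings at $v$. The couplings are *uniform* if they all equal $1$.

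**Definition 1 (Planar block).** The block $B$ is *planar* if $G$ is drawn without crossings in a closed disk and meets the bounding circle exactly in $\partial B$. An *angle* at $v\in B$ is a pair of edges that are consecutive around $v$. A planar block is *balanced* if every $v\in B$ has degree at least four and
$$J_e+J_{e'}\le W_v/2\quad\text{for every angle }\{e,e'\}\text{ at }v. \tag{1}$$

For uniform couplings, (1) follows from the degree condition. It also holds on the square lattice when the couplings are constant along each row and along each column.

**Definition 2 ($r$-run boundary).** A *sign change* is a pair of oppositely colored boundary sites that are consecutive on the circle. A boundary is *$r$-run* if it has at most $2r$ sign changes.

A *lattice block* is a finite connected set $B\subset\mathbb Z^d$, together with all lattice edges that meet it and uniform couplings. For $d=2$, it is *without holes* if no cycle in $B$ surrounds a lattice point outside $B$. In that case the boundary edges lie in the unbounded face and can be prolonged to a circle, so $B$ is a balanced planar block with no cycle shorter than four.

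### 2.2 MAP Estimation and Local Solutions

The weight of the odd bonds is
$$O(\mathbf x_B)=\sum_{\{i,j\}\in E}J_{ij}\,\mathbb I(x_i\ne x_j).$$
Its minimizers are the *global solutions*. Let $O_i^*(\sigma)$ be the minimum of $O$ subject to $x_i=\sigma$. The *local solution* at $i\in B$ is
$$o_i^*=O_i^*(-1)-O_i^*(+1).$$

### 2.3 Belief Propagation

A boundary site $j$ always sends the message $M^n_{j\to i}(x_i)=J_{ij}\mathbb I(x_i\neq x_j)$. The sites $j\in B$ update their messages in parallel by
$$M^n_{j\to i}(x_i)=\min_{x_j}\Big\{J_{ij}\mathbb I(x_i\ne x_j)+\sum_{k\in\partial j\setminus i}M^{n-1}_{k\to j}(x_j)\Big\}.$$

## 3 Difference messages and local solutions

Put $m^n_{j\to i}=M^n_{j\to i}(-1)-M^n_{j\to i}(+1)$, and let $[t]_J=\max\{-J,\min\{t,J\}\}$.

**Lemma 3 (Difference Messages).** *For $j\in\partial B$ we have $m^n_{j\to i}=J_{ij}x_j$. For $j\in B$ and $n\geq1$,*
$$m^n_{j\to i}=\Big[\sum_{k\in\partial j\setminus i}m^{n-1}_{k\to j}\Big]_{J_{ij}}. \tag{2}$$

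*Proof.* The first claim is immediate. The second follows from the identity $\min\{a,J+b\}-\min\{J+a,b\}=[a-b]_J$. ∎

An *initialization* is any choice of $m^0_{j\to i}\in[-J_{ij},J_{ij}]$ for $j\in B$. Arbitrary real values enter this range after one update. The *estimate* at $i$ is $\hat o_i^n=\sum_{j\in\partial i}m^n_{j\to i}$. We use the following standard fact, which follows by induction from the leaves [3].

**Proposition 4.** *If the sites of a block, not necessarily connected, induce a forest, then the estimates at any fixed point of (2) are the local solutions.*

Our main result is the following.

**Theorem 5.** *Let $r\ge1$. Let $B$ be a balanced planar block with no cycle shorter than $2r+2$, and let the boundary be $r$-run. Then, from every initialization, the messages into sites of $B$ are constant for $n\geq 2D$, and*
$$\hat o^n_i=o_i^*\qquad\text{for all }i\in B\text{ and }n\ge 2D.$$
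*If $B\subset\mathbb Z^2$ is a lattice block without holes and $r=1$, then all messages are constant and all estimates are exact for $n\ge D+1$.*

The $N\times N$ grid has $D+1=2N-1$, so Theorem 5 contains the theorem of [1].

We next consider arbitrary boundaries. For $\sigma=\pm$, let $A_0^\sigma$ be the set of boundary sites of color $\sigma$. Obtain $A^\sigma_{t+1}$ from $A^\sigma_t$ by adding every site of $B$ that has at least half of its neighbors in $A_t^\sigma$. Let $T\le|B|$ be the first time at which both sequences have reached their limits $A^+$ and $A^-$, and put
$$P=V\setminus A^-,\qquad M=V\setminus A^+.$$

**Theorem 6.** *Suppose that the couplings are uniform and that every site of $B$ has even degree. The block need not be planar, and the boundary is arbitrary.*

*(a) If $i\in P\cap M$, then one initialization gives $\hat o_i^n\ge2$ for all $n$, and another gives $\hat o_i^n\le-2$ for all $n$.*

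*(b) If $P\cap M=\emptyset$, then the messages are constant for $n\geq2T$, and their values do not depend on the initialization. The limiting estimates satisfy $\operatorname{sign}\hat o_i=\operatorname{sign}o_i^*$ and $|o_i^*|\le|\hat o_i|$.*

*(c) Suppose that every site of $B$ has degree four. Then LBP converges to the local solutions from every initialization if and only if $P\cap M=\emptyset$ and the following holds for $X=P$ and for $X=M$: every cycle in $X$ has at least two sites whose four neighbors all lie in $X$.*

When $P\cap M=\emptyset$, the cycle condition is also necessary and sufficient for the zero initialization, by (b). When $P\cap M\neq\emptyset$, we do not determine what the zero initialization does.

**Corollary 7.** *Let $B\subset\mathbb Z^d$ be any lattice block. Suppose that the boundary configuration is the restriction of a function $\phi:\mathbb Z^d\to\{\pm1\}$ that is monotone in each coordinate. Then $\hat o_i^n=o_i^*$ for all $i\in B$ and $n\ge2D+2$, from every initialization.*

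## 4 Sectors, forward and backward convergence

Throughout Sections 4 and 5 we assume the hypotheses of Theorem 5. A *walk* never immediately retraces an edge, and a *path* is a walk without repeated sites. The *inner* sites of a walk are those other than its two ends.

The idea is that each angle of a face opens onto its own sector of the disk. A face has at least $2r+2$ angles, and the boundary has only $2r$ sign changes. So at least two of these sectors see a single color.

**Definition 8 (Turning).** At an inner site, a walk has some number $a\geq1$ of angles on its left. Its *left turning* there is $2-a$, and its right turning is defined likewise. The turn is *sharp* to a side if the turning on that side is $1$. The *bend* of a walk is the largest sum of turnings on one side over consecutive inner sites. A *zigzag* is a walk whose sharp turns alternate between left and right.

Since degrees are at least four, a sharp turn has turning at most $-1$ on the opposite side. Hence a zigzag has bend at most $1$.

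**Lemma 9 (Curvature).** *Let $C$ be a cycle, and let $a_v$ be the number of angles at $v\in C$ that lie inside $C$. Then each face $F$ inside $C$ is bounded by a cycle, and*
$$\sum_{v\in C}(2-a_v)\ \ge\ 4+\sum_{F\text{ inside }C}(|F|-4)\ \ge\ 2r+2. \tag{3}$$

*Proof.* Let $H$ be the part of $G$ on or inside $C$. Suppose that deleting a site $v$ separates a component $K$ of $H-v$ from $C$. Then $K\cup\{v\}$ is a triangle-free plane graph with at least $2|K|$ edges, contrary to Euler's bound $2|K|-2$. So $H$ is 2-connected, and its faces are bounded by cycles. Euler's formula gives
$$\sum_{v\in H}(4-\deg_Hv)+\sum_{F\text{ inside }C}(4-|F|)=4+|C|.$$
Now use $\deg_Hv=a_v+1$ on $C$, $\deg_H v\geq4$ inside $C$, and $|F|\ge2r+2$. ∎

**Lemma 10.** *(a) A walk of bend at most $2r$ is a path. (b) A walk in $B$ of bend at most $r$ is a shortest path in $B$, and so has at most $D$ edges.*

*Proof.* (a) Otherwise, a shortest closed subwalk is a cycle. In (3), its initial site contributes at most $1$ and its other sites contribute at most $2r$ in total, a contradiction.

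(b) The walk $p$ is a path by (a). A *shortcut* is a subpath $p'$ of $p$ together with a shorter path $q$ in $B$ that has the same ends and otherwise avoids $p'$. Any path that is shorter than a subpath of $p$ with the same ends yields a shortcut: split it at its visits to that subpath and use the triangle inequality.

Suppose that $p$ is not shortest. Choose a shortcut whose cycle $C=p'\cup q$ encloses the fewest faces. For a face $F$ inside $C$, let $\ell_F$ be the number of edges of $q$ on $F$.

We claim that $\ell_F<|F|/2$. If not, consider the segment of $q$ between its first and last sites on $F$. It has at least $|F|/2$ edges. If it is an arc of $F$, replace it by the complementary arc. Otherwise replace it by a shortest arc of $F$ with the same ends. The resulting path is no longer than $q$, lies on or inside $C$, and omits an edge $e$ of $q$. It therefore yields a shortcut whose cycle lies on or inside $C$ and avoids $e$. That cycle does not enclose the face inside $C$ at $e$, which contradicts minimality.

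Let $s_F$ count the inner sites of $q$ whose only angle inside $C$ belongs to $F$. Then $s_F\le\max\{\ell_F-1,0\}$. With the claim and $|F|\ge2r+2$, this gives $|F|-s_F\ge r+3$. In (3), the inner sites of $q$ contribute at most $\sum_Fs_F$, and the two ends contribute at most $2$. So the inner sites of $p'$ contribute at least
$$2+\sum_F(|F|-s_F-4)\ge r+1.$$
This contradicts the bound on the bend. ∎

**Definition 11 (Sectors).** Let $\alpha=\{e,e'\}$ be an angle at $v$. A *ray* of $\alpha$ is a walk $\gamma$ from $v$, possibly of length zero, such that both $e\gamma$ and $e'\gamma$ are zigzags. Here $e\gamma$ enters $v$ along $e$ and then follows $\gamma$. The *sector* $S(\alpha)$ is the union of the rays of $\alpha$.

The angle is *pure of color $\sigma$* if all boundary sites of $S(\alpha)$ have color $\sigma$. It is *mixed* if both colors occur. A message $j\to i$ with $j\in B$ is *mixed* if both angles at $j$ that contain the edge $ji$ are mixed.

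Rays are paths by Lemma 10, and a nontrivial ray begins with an edge outside $\alpha$. On the square lattice, the rays of the angle formed by the west and south edges are the north-east staircases.

**Lemma 12 (Rays).** *Let $\gamma$ be a ray of $\alpha$.*

*(a) If $\gamma$ ends at $u\in B$, there is an angle at $u$ such that every edge at $u$ outside this angle extends $\gamma$ to a ray. This angle is $\alpha$ if $\gamma$ is trivial, and it contains the last edge of $\gamma$ otherwise.*

*(b) For $e\in\alpha$, the turnings of $e\gamma$ over any initial stretch of inner sites sum to at most $0$ on the side where $\alpha$ lies, and to at most $1$ on the other side.*

*Proof.* (a) The trivial case is immediate. Otherwise, at most one of $e\gamma$ and $e'\gamma$ turns sharply at $v$, because $\deg v\geq4$. So we need only forbid retracing the last edge and turning sharply to the same side as the most recent sharp turn, if there was one.

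(b) Both $e\gamma$ and $e'\gamma$ have bend at most $1$. On the side of $e\gamma$ where $\alpha$ lies, it has one more angle at $v$ than $e'\gamma$ has, and the two walks agree afterwards. ∎

**Lemma 13 (Disjoint Sectors).** *Suppose that a walk $p$ makes exactly $s$ sharp turns, at angles $\alpha_1,\dots,\alpha_s$ in this order, and that one of the following holds:*

1. *$s=2r+1$ and the last two sharp turns are to the same side;*
2. *$s=2r+2$ and all sharp turns are to the same side.*

*Then the sectors $S(\alpha_a)$ are pairwise disjoint, and at most $2r$ of the angles are mixed.*

*Proof.* Let $w_a$ be the site of $\alpha_a$. For $a<b$ and rays $\gamma_a,\gamma_b$ of $\alpha_a,\alpha_b$, form the walk
$$\omega=\gamma_a^{-1}\;p[w_a,w_b]\;\gamma_b.$$
We show that its bend is at most $2r$. Fix a side. A stretch within the inner sites of one ray has total turning at most $1$. By Lemma 12(b), any other stretch has total turning at most
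$$\#\{c: a<c<b,\ \alpha_c\text{ lies on this side}\}+\#\{c\in\{a,b\}:\alpha_c\text{ lies on the other side}\}.$$
In case 1 this is at most $b-a+1\le2r$ unless $a=1$ and $b=2r+1$. For that pair, exactly one of $c=2r$ and $c=2r+1$ is counted, so the bound $2r$ still holds. In case 2 the expression is at most $2r$ on one side and at most $2$ on the other.

Thus $\omega$ is a path, by Lemma 10(a). It follows that the sectors are pairwise disjoint. Taking trivial rays at $w_1$ and $w_s$ shows that $p'=p[w_1,w_s]$ is a path that meets $S(\alpha_a)$ only in $w_a$.

If $\alpha_a$ is mixed, its sector contains a path $\pi_a$ joining two boundary sites of opposite colors. This path cuts the disk in two. Push $p'$ slightly off $w_a$ into the angle $\alpha_a$. Together with the other sectors, it then forms a connected set disjoint from $\pi_a$. So all other sectors lie on one side of $\pi_a$.

Let $I_a$ be the closed arc of the circle on the other side. It contains a sign change. For distinct mixed angles, neither $I_a$ nor $I_b$ contains an endpoint of the other, so these arcs are disjoint. Hence at most $2r$ angles are mixed. ∎

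We can now give the two convergence lemmas.

**Lemma 14 (Forward Convergence).** *Let $\alpha$ be pure of color $\sigma$, and let $\gamma$ be a ray of $\alpha$ ending at $u$. Let $uw$ be the last edge of $\gamma$, or an edge of $\alpha$ if $\gamma$ is trivial. If $m^n_{u\to w}\ne\sigma J_{uw}$, then $\gamma$ can be prolonged by $n$ edges to a ray contained in $B$.*

*Proof.* Assume $\sigma=+1$. Every boundary site of the sector sends $+J$, so $u\in B$. This settles the case $n=0$.

Let $n\ge1$, and let $\{uw,f\}$ be the angle given by Lemma 12(a). Suppose that every edge outside this angle delivered $+J$ to $u$ at time $n-1$. By (1), the sum in (2) would then be at least
$$(W_u-J_{uw}-J_f)-J_f\ge J_{uw},$$
contrary to the hypothesis. So some edge $uu'$ extends $\gamma$ to a ray and has $m^{n-1}_{u'\to u}\neq J_{uu'}$. Induction on $n$ completes the proof. ∎

**Lemma 15 (Backward Chains).** *Let $v_0,\dots,v_{L+1}$ be a walk such that $v_k\to v_{k-1}$ is mixed for $1\le k\le L$. Then the walk makes at most $2r$ sharp turns.*

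*Proof.* Otherwise, stop the walk one edge after its $(2r+1)$st sharp turn. If necessary, change the last edge so that this turn is sharp to the same side as the preceding one. Each sharp turn, at $v_k$ say, uses an angle that contains the edge $v_kv_{k-1}$. All $2r+1$ angles are therefore mixed, contradicting Lemma 13. ∎

## 5 Proof of Theorem 5

### 5.1 Convergence

Let $\underline m^n$ and $\overline m^n$ be the trajectories started from $-J$ and from $+J$. The update (2) preserves order. Hence $\underline m^n$ is nondecreasing in $n$, $\overline m^n$ is nonincreasing in $n$, and every trajectory lies between them.

Call a message *unsettled at time $n$* if these two trajectories differ on it at time $n$. A message that is settled at time $n$ keeps one value from then on, for all initializations. Messages from the boundary are always settled.

Suppose that $v_1\to v_0$ is unsettled at time $n$, with $v_0\in B$. We construct a walk in $B$ such that $v_k\to v_{k-1}$ is unsettled at time $n-k+1$. As long as $k\le n$ and $v_k\to v_{k-1}$ is mixed, use (2) to choose $v_{k+1}\neq v_{k-1}$ with $v_{k+1}\to v_k$ unsettled at time $n-k$.

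This may stop at some $k\le n$ because an angle at $v_k$ containing $v_kv_{k-1}$ is pure, say of color $\sigma$. At time $n-k+1$, one of the two trajectories then differs from $\sigma J$ on $v_k\to v_{k-1}$. Lemma 14 supplies a ray of this angle in $B$ with $n-k+1$ edges, and we append it.

In either case we obtain a walk in $B$ with $n+1$ edges. By Lemma 15, its sharp turns consist of at most $2r$ turns followed by an alternating sequence. Cut the walk at its $(r+1)$st sharp turn, if there is one. The first piece has at most $r$ sharp turns. The second has at most $r-1$ sharp turns followed by an alternating sequence. Both pieces have bend at most $r$, so Lemma 10(b) gives $n+1\le2D$.

Thus every message into $B$ is settled at time $2D$, and the messages into $\partial B$ are settled one step later. Let $m$ be the resulting fixed point.

### 5.2 Correctness

Let $i\in B$. Regard each boundary site as *fixed* at its color, and repeat the following step as long as possible. Choose an unfixed site $v\ne i$ and a color $\sigma$ such that the edges from $v$ to sites fixed at $\sigma$ have total weight at least $W_v/2$, and fix $v$ at $\sigma$.

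Let $U\ni i$ be the set of sites that remain unfixed. The *reduced problem* has block $U$, with the fixed sites as its boundary.

*Step 1: the reduced problem has the same local solution at $i$.* Start with any configuration and reset the fixed sites to their assigned colors, in the order in which they were fixed. No step increases $O$ or changes $x_i$. So both $O_i^*(+1)$ and $O_i^*(-1)$ are attained by configurations that agree with the fixed colors.

*Step 2: $m$ is a fixed point of the reduced problem.* We claim that if $v$ is fixed at $\sigma$, then $m_{v\to w}=\sigma J_{vw}$ for each neighbor $w$ that was not fixed before $v$. This holds on $\partial B$. For $v\in B$, induction shows that the earlier neighbors fixed at $\sigma$ deliver a total of $\sigma A$, where $A\ge W_v/2$. Therefore
$$\sigma\sum_{k\in\partial v\setminus w}m_{k\to v}\ge A-(W_v-A-J_{vw})\ge J_{vw},$$
which proves the claim. In particular, the fixed sites send exactly the boundary messages into $U$.

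*Step 3: if $\alpha$ is an angle at a site of $U$ and $i\notin S(\alpha)$, then $\alpha$ is mixed.* Choose a color $\sigma$. We grow a ray of $\alpha$ from the trivial one. At each stage its last site $u$ either lies in $U$, or is fixed at $\sigma$ while the preceding site is unfixed or was fixed later.

Suppose that $u\in U$, so that $u\neq i$. By (1), the extending edges given by Lemma 12(a) have total weight at least $W_u/2$. They cannot all lead to sites fixed at $-\sigma$, since $u$ would then be fixed. So one of them leads to $U$ or to a site fixed at $\sigma$.

Suppose instead that $u\in B$ is fixed at $\sigma$. Its edges to earlier sites fixed at $\sigma$ have total weight at least $W_u/2$, and they do not include the last edge of the ray. The other edge excluded by Lemma 12(a) has weight less than $W_u/2$, by (1). So the ray extends to an earlier site fixed at $\sigma$.

Rays are paths, so the ray eventually reaches a boundary site, and this site has color $\sigma$. Since $\sigma$ was arbitrary, $\alpha$ is mixed.

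*Step 4: $U$ induces a forest.* Suppose that $U$ contains a cycle $C$. No site inside $C$ is fixed, because the first such site to be fixed would have had no fixed neighbor. Hence some face has all of its sites in $U$. Apply case 2 of Lemma 13 to $2r+2$ consecutive angles of this face. Their sectors are disjoint, so at most one contains $i$. By Step 3, at least $2r+1$ of the angles are mixed, contradicting Lemma 13.

Steps 1, 2 and 4 and Proposition 4 give $\sum_{j\in\partial i}m_{j\to i}=o_i^*$. This proves the first assertion of the theorem.

### 5.3 Lattice blocks

Let $B\subset\mathbb Z^2$ be without holes, and let $r=1$. A ray in $B$ has at most $D$ edges. By Lemma 14, every message that is not mixed is therefore constant for $n\ge D+1$.

Now let $j\to i$ be mixed, say with $i$ east of $j$. The four straight rays from $j$ to the boundary divide the circle into four arcs. Each sector at $j$ consists of staircases, and so reaches the circle only in the corresponding closed arc. At most two arcs contain a sign change. Hence the two angles containing the west edge are pure. They have the same color $\sigma$, because their sectors share the straight ray going east.

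The north and south edges at $j$ are rays of these two angles. If either delivered a message other than $\sigma$ at a time $n\ge D$, Lemma 14 would give a ray in $B$ with $n+1>D$ edges. So both deliver $\sigma$ for $n\ge D$, and (2) gives $m^n_{j\to i}=\sigma$ for $n\ge D+1$. The limiting estimates are exact by Section 5.2. ∎

## 6 Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* (a) Start from the initialization $-1$. A site of $M\cap B$ has fewer than half of its neighbors outside $M$. Since its degree is even, induction on $n$ shows that every site of $M$ always sends $-1$. Hence $\hat o_i^n\le-2$ on $M\cap B$. Symmetrically, the initialization $+1$ gives $\hat o_i^n\geq2$ on $P\cap B$.

(b) For $v\in A^\sigma$, let $t^\sigma(v)$ be the time at which $v$ enters that set. If $v\in B$, choose exactly half of its neighbors, all of which entered earlier, and call them its *$\sigma$-parents*. Boundary sites have no parents. Induction on $t^\sigma(v)$ gives, for every initialization,
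$$m^n_{v\to w}=\sigma\quad\text{if }n\ge t^\sigma(v)\text{ and }w\text{ is not a }\sigma\text{-parent of }v. \tag{4}$$

By hypothesis, $V$ is the disjoint union of $P\subseteq A^+$, $M\subseteq A^-$ and $Z=A^+\cap A^-$.

Let $v\in Z$. A neighbor that was a parent of both kinds would eventually send both $+1$ and $-1$ to $v$, by (4). So the two kinds of parents partition $\partial v$. By (4), all messages into and out of $v$ are determined from time $T$ on, and $\hat o_v=0$.

Let $v\in P\cap B$. We claim that all its outgoing messages equal $+1$ for $n\ge2T+1-t^+(v)$, and we use downward induction on $t^+(v)$. More than half of the neighbors of $v$ lie in $P$, so some neighbor $w\in P$ is not a $+$-parent of $v$. This $w$ sends $+1$ to $v$ from time $2T-t^+(v)$ on. Indeed, this follows from the induction hypothesis if $v$ is a $+$-parent of $w$, and from (4) otherwise. The $+$-parents of $v$ also send $+1$ from that time on. So a strict majority of the incoming messages equal $+1$, which proves the claim.

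The case of $M$ is symmetric. Thus all messages are determined from time $2T$ on.

By (4), every neighbor of $v\in P\cap B$ that lies outside $P$ sends $-1$ to $v$ in the limit. Hence the $+$-parents of $v$ lie in $P$, and
$$\hat o_v=\deg v-2\,|\partial v\setminus P|>0. \tag{5}$$

We now compute the local solutions. Resetting the sites of $A^\sigma$ to $\sigma$ in order of entry never increases $O$. Resetting $A^+$ and then $A^-$ turns any configuration into the configuration $\mathbf x^*$ that is $+1$ exactly on $P$. So $\mathbf x^*$ is a global solution. By symmetry, so is the configuration that is $-1$ exactly on $M$. Hence $o_i^*=0$ on $Z$.

Let $i\in P\cap B$. In computing $O_i^*(-1)$ we may reset $A^-$ to $-1$, so it suffices to consider $\mathbf x^*$ flipped on a set $S\subseteq P\cap B$ containing $i$. Writing $e(S)$ for the number of edges within $S$, we obtain from (5)
$$o_i^*=\min_{i\in S\subseteq P\cap B}c(S),\qquad c(S)=\sum_{v\in S}\hat o_v-2e(S). \tag{6}$$

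Order $P\cap B$ by $t^+$, breaking ties arbitrarily. An *outlet* of $v$ is an edge from $v$ to a neighbor in $P$ that is not a $+$-parent of $v$. By (5), $v$ has $\hat o_v/2\geq1$ outlets. Every edge within $S$ is an outlet of its earlier endpoint. Consequently
$$c(S)/2=\sum_{v\in S}\#\{\text{outlets of }v\text{ that do not lead to a later site of }S\}. \tag{7}$$
The last site of $S$ contributes at least $1$, while $c(\{i\})=\hat o_i$. So $2\le o_i^*\le\hat o_i$. The case $i\in M\cap B$ is symmetric.

(c) By (a), the condition $P\cap M=\emptyset$ is necessary, so assume it. By symmetry it suffices to consider $P$. On $P\cap B$ we have $\hat o_v\in\{2,4\}$, and $\hat o_v=4$ exactly when $\partial v\subseteq P$. Since $c(S)$ is even, the only possible error is $\hat o_i=4$ with $o_i^*=2$.

Suppose that a cycle in $P$ has at most one site with $\hat o_v=4$, and let $S$ be its set of sites. Then (6) and (7) give
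$$2\le c(S)\le 4+2(|S|-1)-2|S|=2.$$
Equality forces one site of the cycle to have $\hat o_v=4$, and this site has $o_v^*=2$.

Conversely, suppose that $c(S)=2$ and that $S$ contains a site with $\hat o_v=4$. By (7), the last site $z$ of $S$ has exactly one outlet, and every outlet of every other site of $S$ leads to a later site of $S$. Let $u$ be the last site of $S$ with two outlets. Starting along each of them and following outlets gives two paths to $z$. All sites after $u$ on these paths have $\hat o_v=2$. Up to their first meeting, the paths form a cycle in $P$ on which only $u$ has all its neighbors in $P$. ∎

*Proof of Corollary 7.* After reflections, we may assume that $\phi$ is nonincreasing in every coordinate. Call a path *rising* if each of its steps is one of the unit vectors $e_1,\dots,e_d$. Let $P'$ consist of the $+1$ boundary sites and the sites from which a rising path through $B$ reaches one of them. Then $\phi=+1$ on $P'$.

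A site of $B\setminus P'$ has all $d$ upper neighbors outside $P'$. Rising paths in $B$ have at most $D$ edges, so induction gives $V\setminus P'\subseteq A^-_{D+1}$. A site of $P'\cap B$ has all $d$ lower neighbors and at least one upper neighbor in $P'$, so $A^-$ never enters $P'$. Thus $P=P'$. By symmetry, $\phi=-1$ on $M$. Hence $P\cap M=\emptyset$ and $T\le D+1$, and Theorem 6(b) applies.

It remains to check the values on $P$, since $M$ is symmetric. If $i\in P\cap B$ has $k$ upper neighbors in $P$, then $\hat o_i=2k$ by (5). So in (6), $c(S)$ is twice the number of rising edges from $S$ to $P\setminus S$.

For each $a$ with $i+e_a\in P$, choose a $+1$ boundary point $y_a\ge i+e_a$. Move from $i$ toward $y_a$, completing the coordinates in the cyclic order $a,a+1,\dots,a-1$, and stop at the first boundary site. By monotonicity this site has color $+1$, so the path lies in $P$.

These $k$ paths are edge-disjoint. Indeed, suppose that paths $a$ and $b$ share an edge in direction $l$. Its upper endpoint exceeds $i$ in both coordinates $a$ and $b$. Then $b$ lies in the cyclic interval $[a,l]$ and $a$ lies in $[b,l]$, which forces $a=b$.

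Each of the $k$ paths leaves $S$. Hence $c(S)\ge2k$ and $o_i^*=\hat o_i$. ∎

## 7 Examples and sharpness

All couplings in this section are uniform, and $N\ge2$.

**The girth $2r+2$ cannot be lowered.** Let $B$ be a cycle of length $2r+1$ with two boundary neighbors at each site. Color these pairs, in order around the circle, by $(+,+)$ followed by $r$ repetitions of $(+,-),(-,+)$. The boundary is $r$-run. We have $B\subseteq A^+$ and $B\cap A^-=\emptyset$, and only one site has all its neighbors in $P$. By Theorem 6, every initialization gives a wrong limit.

**The bound $2D$ is within one of optimal.** Insert a second site of type $(+,+)$ next to the first. The cycle now has length $2r+2$, and $D=r+1$. The other $2r$ sites relay messages unchanged. From the zero initialization, the message leaving the last of them first equals $+1$ at time $2r+1=2D-1$.

**Degree three cannot be allowed.** Let $B$ be a 4-cycle with one boundary neighbor at each site, colored $+,+,-,+$. This boundary is one-run. At the first site, (2) gives the limiting estimate $3$, while $o^*=3-1=2$.

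**The bound $2N-1$ is optimal on the grid.** Let $B=\{1,\dots,N\}^2$, color the left side $-1$ and the other three sides $+1$, and initialize at $-1$. A site outside column $N$ has at most one $+1$ boundary neighbor. So no message from column $a$ equals $+1$ before time $N-a+1$.

A message down the first column can equal $+1$ only after the message above it does. The same is true of the final message $(1,1)\to(2,1)$. This message therefore equals $-1$ through time $2N-2$, whereas its limit is $+1$ by Section 5.3. Since all messages are nondecreasing, the estimate at $(2,1)$ is still wrong at time $2N-2$.

**Many runs can succeed on the grid, and two can fail.** Color the left and bottom sides $+1$, and give at least one boundary neighbor of the corner $(N,N)$ the color $+1$. Whatever the other colors are, $B\subseteq A^+$ and $B\cap A^-=\emptyset$.

Suppose that both boundary neighbors of the corner are $+1$. The sites with a $-1$ neighbor then lie in two nonadjacent straight segments, and adding one site to these segments cannot create a cycle. By Theorem 6(c), LBP is exact for all $4^{N-1}$ such boundaries. There are only $O(N^2)$ one-run boundaries.

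Suppose instead that the top and right sides are $-1$, except for the east neighbor of the corner. This boundary is two-run, and the unit square at the corner violates the cycle condition. So LBP converges to a wrong value from every initialization, including zero. In particular, the theorem of [1] does not extend to all two-run boundaries for any $N\ge2$.
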